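# Complete Segregation of Two Spatial Patterns That Are Each Completely Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests of spatial segregation compare two classes of points with a null model in which each class is completely spatially random. A natural alternative excludes the points of one class from a ball around each point of the other. This article asks how strong such an exclusion can be if each class, viewed alone, must still be exactly a homogeneous Poisson process. Let the intensities be $\lambda$ and $\mu$, and let $t$ be $\lambda$ times the volume of the excluded ball. We prove that, in every dimension $d$, the largest possible ratio $\mu/\lambda$ is asymptotic to $C_d\,t^{d-1}e^{-t}$ as $t\to\infty$, with an explicit constant $C_d$. Thus the rare class can have essentially one point for every hole left by the abundant class. For equal intensities, the largest possible $t$ lies between $d^{1/8-o(1)}$ and $(\frac12+o(1))\,d\log d$. On the line the threshold is found exactly. Below the threshold, complete segregation can be invisible to every single-class analysis. Above it, segregation always shows in one of the two marginal patterns.

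## 1 Introduction

Whether two species avoid one another is a basic question in the analysis of point patterns. It is usually approached through nearest neighbor counts (Pielou 1961; Dixon 1994) or second-order statistics (Lotwick and Silverman 1982). Ceyhan, Priebe and Wierman (2006) proposed a test based on the arc density of a proximity catch digraph, intended for an abundant class $\mathcal X$ and a rare class $\mathcal Y$. Their segregation alternative leaves no $\mathcal X$ point in a region around each $\mathcal Y$ point. Their null hypothesis is close to the one under which each class exhibits complete spatial randomness (CSR). These two properties need not contradict each other. This raises a question that comes before the choice of a test: how much segregation is compatible with CSR of each class?

Two-type processes with Poisson marginals and negative dependence were constructed by Griffiths, Milne and Wood (1979) and by Brown, Silverman and Milne (1981). The best quantitative answer we know in $\mathbb R^d$ comes from stochastic domination (Liggett, Schonmann and Stacey 1997; Georgii and Küneth 1997). Let $v$ be the volume of the excluded ball and put $t=\lambda v$. In the model of Widom and Rowlinson (1970) with activities $z_1,z_2$, the two classes dominate Poisson processes of intensities $z_1e^{-z_2v}$ and $z_2e^{-z_1v}$. This gives segregated Poisson pairs with $\mu/\lambda$ of order $t^{-2}e^{-t}$ for large $t$, and with $t=1/e$ for equal intensities.

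In this article we find the sharp answer for an abundant and a rare class, in every dimension. It exceeds the bound above by a factor of order $t^{d+1}$. We also show that for equal intensities the constant $1/e$ can be replaced by a power of the dimension. The difficulty in both cases is that the marginals must be exactly Poisson, so arbitrarily dense clusters and arbitrarily large voids must occur with their correct probabilities.

Section 2 gives the definitions, a domination lemma and the statistical meaning of the threshold. Sections 3.1 and 3.2 contain the two main theorems. Sections 3.3 and 3.4 treat the line and the Delaunay-based alternative. Section 4 discusses what remains open, and the longer proofs are in the appendices.

## 2 Preliminaries

### 2.1 Vacant Regions

Write $|A|$ for volume, $B(x,r)$ for an open ball, $\kappa_k$ for the volume of the unit ball in $\mathbb R^k$ (with $\kappa_0=1$), and $\sigma$ for surface measure on the unit sphere $S^{d-1}$. For a set $A$ let $N(A)=\bigcup_{x\in A}B(x,1)$. The *vacant region* $V(\mathcal X)$ is the complement of $N(\mathcal X)$, and its components are called *holes*.

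Let $\mathcal X$ be a Poisson process of large intensity $\lambda$. Magnified by $\lambda$, the hole around a given vacant point resembles the random polytope
$$Z=\{z:\langle u_i,z\rangle\le s_i\text{ for all }i\},$$
where the $(s_i,u_i)$ form a Poisson process on $(0,\infty)\times S^{d-1}$ with intensity $ds\,\sigma(du)$ (Hall 1985; Calka, Michel and Paroux 2009). The following facts are classical in substance (Hall 1985; Janson 1986).

**Lemma 1:** For a closed cube $Q$ of side $R$,
$$P\bigl(V(\mathcal X)\cap Q\ne\emptyset\bigr)\le e^{-\lambda\kappa_d}\sum_{k=0}^d\binom dk2^{d-k}\kappa_k\Bigl(\frac{\lambda\kappa_{d-1}R}{2}\Bigr)^k. \tag{1}$$
Moreover $E[1/|Z|]=c_d$, where $c_d=\kappa_d(\kappa_{d-1}/2)^d$.

See Appendix 1 for the proof.

### 2.2 Stochastic Domination

A finite point process $\mathcal X'$ *dominates* $\mathcal X$ if the two can be coupled with $\mathcal X\subseteq\mathcal X'$. By the theorem of Strassen (1965), this holds if and only if $EF(\mathcal X)\le EF(\mathcal X')$ for every bounded, measurable, increasing $F$.

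The next lemma shows that a Poisson process can withstand random deletions, provided that large simultaneous deletions are rare. Let $\alpha$ be a finite measure on a Polish space, and write $\alpha(f)=\int f\,d\alpha$. Let *events* $w$ arrive during the time interval $[0,1]$ as a Poisson process with intensity $\nu_s(dw)\,ds$ of bounded total rate. Let $a_s(x)\ge0$ be a uniformly bounded function of $x$ and of the events up to time $s$, with $a_0$ deterministic. Between events, $a_s$ has a bounded derivative in $s$ that is continuous in the supremum norm. An event $w$ lowers $a_s$ by $\Delta_1+\Delta_2$, where the functions $\Delta_i\ge0$ may depend on $w$, $s$ and the past.

**Lemma 2:** Suppose that, for every $x$, $s$ and past,
$$\partial_sa_s(x)\ge\int\Bigl(e^{\alpha(\Delta_1)}\Delta_1(x)+e^{\alpha(\Delta_1+\Delta_2)}\Delta_2(x)\Bigr)\nu_s(dw). \tag{2}$$
Then the Cox process directed by $a_1\alpha$ dominates the Poisson process with intensity measure $a_0\alpha$.

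**Proof:** Fix a bounded increasing $F$. For a Poisson process $\mathcal P_a$ with intensity measure $a\alpha$, put
$$\Phi(a)=EF(\mathcal P_a),\qquad \Phi_x(a)=E\bigl[F(\mathcal P_a+\delta_x)-F(\mathcal P_a)\bigr]\ge0.$$
The derivative of $\Phi$ in the direction $f$ is $\int f(x)\Phi_x(a)\,\alpha(dx)$ (Last and Penrose 2017, Chapter 19).

If $0\le f\le a$, then $\mathcal P_a$ is the union of $\mathcal P_{a-f}$ and an independent process that is empty with probability $e^{-\alpha(f)}$. Hence $\Phi_x(a-f)\le e^{\alpha(f)}\Phi_x(a)$. Removing first $\Delta_1$ and then $\Delta_2$ along straight lines gives
$$\Phi(a)-\Phi(a-\Delta_1-\Delta_2)\le\int\Bigl(e^{\alpha(\Delta_1)}\Delta_1(x)+e^{\alpha(\Delta_1+\Delta_2)}\Delta_2(x)\Bigr)\Phi_x(a)\,\alpha(dx).$$
By (2), the growth of $\Phi(a_s)$ between events is at least its expected loss from events. Therefore $E\Phi(a_1)\ge\Phi(a_0)$. $\blacksquare$

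### 2.3 Null and Alternative Hypotheses

Two patterns are *$\epsilon$-segregated* if $|x-y|\ge\epsilon$ for all $x\in\mathcal X$ and $y\in\mathcal Y$. We consider two hypotheses.

- $H_0$: $\mathcal X$ and $\mathcal Y$ are independent Poisson processes on $\mathbb R^d$ with intensities $\lambda$ and $\mu$.
- $H^S_\epsilon$: $\mathcal X$ and $\mathcal Y$ have the same marginal laws as under $H_0$, and are almost surely $\epsilon$-segregated.

Call $(\lambda,\mu,\epsilon)$ *feasible* if some joint law satisfies $H^S_\epsilon$. By thinning, feasibility persists when any of the three parameters is lowered. Put
$$t=\lambda\kappa_d\epsilon^d,$$
the expected number of $\mathcal X$ points within distance $\epsilon$ of a $\mathcal Y$ point under $H_0$. By scaling, feasibility depends only on $t$ and $\mu/\lambda$. The *critical ratio* $q_d(t)$ is the supremum of the feasible values of $\mu/\lambda$.

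Two reductions will be used throughout. First, it suffices to find a segregated pair whose marginals *dominate* the required Poisson processes, since Poisson subsets can then be selected from each. Second, it suffices to do so on arbitrarily large cubes or tori. Indeed, place the origin uniformly in the cube and let the side grow. The joint laws are tight because the marginals are Poisson, and segregation is a closed condition in the vague topology. Every limit therefore satisfies $H^S_\epsilon$ and is jointly stationary.

Under $H^S_\epsilon$ with $\epsilon=1$ we have $\mathcal Y\subseteq V(\mathcal X)$, so for every cube $Q$,
$$1-e^{-\mu|Q|}\le P\bigl(V(\mathcal X)\cap Q\ne\emptyset\bigr). \tag{3}$$

Feasibility has a direct statistical meaning.

**Proposition 1:** If $(\lambda,\mu,\epsilon)$ is feasible, there is a stationary $\epsilon$-segregated pair against which every single-class test of CSR has the same rejection probability as under $H_0$. If it is not feasible, there is a $c>0$ with the following property. For each large cube $W$ there are two tests, one using only $\mathcal X\cap W$ and one using only $\mathcal Y\cap W$. Each has size at most $e^{-c|W|}$ under $H_0$, and every $\epsilon$-segregated pair of patterns is rejected by at least one of them.

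**Proof:** The first assertion follows from the definition and the reduction above. In the second case, no segregated coupling exists on some closed cube $Q$. Strassen's theorem for closed relations then gives a compact set $A$ of configurations in $Q$ such that, under $H_0$,
$$P(\mathcal X\cap Q\in A)>b>P(\mathcal Y\cap Q\in A')$$
for some $b$. Here $A'$ is the closed set of configurations that are segregated from some member of $A$.

Place $n\asymp|W|$ disjoint translates of $Q$ in $W$. Let $n_A$ count the translates in which $\mathcal X$ falls in $A$, and $n_{A'}$ those in which $\mathcal Y$ falls in $A'$. One test rejects when $n_A<bn$, and the other when $n_{A'}\ge bn$. Their sizes are exponentially small, and every segregated pair has $n_A\le n_{A'}$. $\blacksquare$

## 3 The Threshold for Complete Segregation

### 3.1 An Abundant Class and a Rare Class

**Theorem 1:** For every $d\ge1$, as $t\to\infty$,
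$$q_d(t)\sim C_d\,t^{d-1}e^{-t},\qquad C_d=\kappa_d^{\,2-d}\Bigl(\frac{\kappa_{d-1}}2\Bigr)^d.$$
In particular $C_1=C_2=1$ and $C_3=3\pi^2/32$.

See Appendix 2 for the proof when $d\ge2$. The case $d=1$ follows from Theorem 3.

The quantity $\lambda C_dt^{d-1}e^{-t}$ is the asymptotic number of holes per unit volume. The theorem therefore says that almost all holes can be used, although they do not form a Poisson pattern.

The construction has two parts. Points of $\mathcal Y$ that are far from each other are placed in holes one at a time. The rate of placement is adjusted so that it looks constant to an observer of $\mathcal Y$ alone. Room for close groups of $\mathcal Y$ points is made by deleting $\mathcal X$ points. Close points share part of their excluded region, and this makes the cost of the deletions exponentially small.

Since $q_d$ is nonincreasing, Theorem 1 can be inverted.

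**Corollary 1:** Let $\epsilon_c$ be the supremum of the feasible radii for intensities $\lambda$ and $\mu$. As $\lambda/\mu\to\infty$,
$$\lambda\kappa_d\epsilon_c^d=\log\frac\lambda\mu+(d-1)\log\log\frac\lambda\mu+\log C_d+o(1).$$
In the plane, $\pi\lambda\epsilon_c^2=\log(\lambda/\mu)+\log\log(\lambda/\mu)+o(1)$.

### 3.2 Equal Intensities in High Dimension

Let $t_d$ be the supremum of the values of $t$ that are feasible with $\mu=\lambda$.

**Theorem 2:** As $d\to\infty$,
$$d^{\,1/8-o(1)}\le t_d\le\bigl(\tfrac12+o(1)\bigr)\,d\log d.$$
Consequently $\epsilon_c=(\lambda\kappa_d)^{-1/d}\bigl(1+\Theta(d^{-1}\log d)\bigr)$.

See Appendix 3 for the proof.

Thus every point can be deprived of an unbounded expected number of neighbors of the other class, with no effect on either marginal law. In such a pair, each class is confined to a fraction $e^{-t}$ of space by the other.

The construction starts from independent patterns and gives every point a small Gaussian displacement. Displacements are independent within a class. For nearby points of different classes, they are correlated so that the components along the connecting line nearly cancel. The remaining components then push the two points apart. This use of transversal noise is familiar from couplings of Brownian motions that never meet (Benjamini, Burdzy and Chen 2007).

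### 3.3 The One-Dimensional Case

**Theorem 3:** On the line, $(\lambda,\mu,\epsilon)$ is feasible if and only if
$$2\epsilon\le\frac{\log\lambda-\log\mu}{\lambda-\mu},$$
where the right side is read as $1/\lambda$ when $\lambda=\mu$.

**Proof:** Let $a$ denote the right side, so that $\lambda e^{-\lambda a}=\mu e^{-\mu a}$. The functions
$$f(u)=\mu e^{(\lambda-\mu)u},\qquad g(u)=\lambda e^{(\mu-\lambda)u}$$
are probability densities on $[0,a]$. Direct integration shows that their tails satisfy $e^{-\lambda u}\bar F(u)=e^{-\mu u}\bar G(u)$.

Let $\mathcal X$ be a Poisson process of intensity $\lambda$ on $(0,\infty)$, and let $U_0,U_1,\dots$ be independent with density $f$. Put $Y_0=0$. Let $Y_{k+1}$ be the first point at or after $Y_k+U_k$ that lies in no interval $(x,x+a)$ with $x\in\mathcal X$. By the strong Markov property, the gaps $Y_{k+1}-Y_k$ are independent and identically distributed.

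At $s<a$ their density is $f(s)e^{-\lambda s}=\mu e^{-\mu s}$. A first gap $s>a$ occurs when the $\mathcal X$ points in $(0,s)$ are $x_1<\dots<x_j=s-a$, with $x_1<U_0$ and all $u_i=x_i-x_{i-1}<a$. This configuration has density
$$\lambda^je^{-\lambda s}\bar F(x_1)=\mu e^{-\mu s}\,\bar G(x_1)\prod_{i=2}^jg(u_i).$$
The integral of $\bar G(x_1)\prod g(u_i)$ is the probability that a renewal process with step density $g$ first passes $s-a$ at step $j$. These probabilities sum to one. Hence the $Y_k$, $k\ge1$, form a Poisson process of intensity $\mu$. Shifting it by $-a/2$ proves feasibility for $2\epsilon=a$.

Conversely, let $a<b<2\epsilon$. There is a $\nu\in(0,\mu)$ with $\int_0^b\lambda e^{(\nu-\lambda)u}du=1$. By exponential tilting, the probability that the successive gaps of $\mathcal X$, starting from $0$, stay below $b$ until $R$ is passed is at least $e^{-\nu(R+b)}$. On this event, segregation forces $\mathcal Y\cap[\epsilon,R]=\emptyset$, which has probability $e^{-\mu(R-\epsilon)}$. This is a contradiction for large $R$. $\blacksquare$

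**Remark:** For $\lambda=\mu$ and $t<1$, existence also follows from a classical fact. The preemptive last-come first-served queue has Poisson departures (Kelly 1979). With constant service time $2\epsilon$, no departure follows an arrival by less than $2\epsilon$.

### 3.4 Delaunay-Based Segregation and Association

The alternative of Ceyhan, Priebe and Wierman (2006) is adapted to the local spacing of $\mathcal Y$. In each Delaunay triangle of $\mathcal Y$, it forbids three corners cut off by lines parallel to the edges. We take each corner to have relative area $\delta<1/4$.

**Proposition 2:** Let $\mathcal X$ and $\mathcal Y$ be planar Poisson processes with intensities $\lambda$ and $\mu$.

(i) If $\mathcal X$ almost surely avoids the forbidden corners, then $3\delta\le\mu/\lambda$.

(ii) For any $\epsilon>0$, a coupling in which every $\mathcal X$ point is within $\epsilon$ of a $\mathcal Y$ point exists if and only if $\lambda\le\mu$.

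**Proof:** (i) Take the triangular lattice of spacing $R$, and concentric lattice hexagons $W_k$ of side $kR$. Consider the event that $\mathcal Y$ has exactly one point within distance $1$ of each lattice point of $W_k$, and no other point in $W_k$. Its probability is at least $b_ke^{-\mu|W_k|}$, where $b_k>0$ does not depend on $R$.

For large $R$, on this event, the perturbed lattice triangles of $W_{k-1}$ are Delaunay triangles. Then $\mathcal X$ misses a deterministic set of area $(3\delta-o(1))|W_{k-1}|$. Letting $R\to\infty$ gives $3\delta\lambda(k-1)^2\le\mu k^2$. Now let $k\to\infty$.

(ii) If $\lambda\le\mu$, thin $\mathcal Y$ and translate it slightly. Conversely, if $\mathcal Y$ misses $B(0,R+\epsilon)$ then $\mathcal X$ misses $B(0,R)$. Hence $\lambda R^2\le\mu(R+\epsilon)^2$ for all $R$. $\blacksquare$

## 4 Discussion

CSR of each class and independence between the classes are separate hypotheses, and the results above measure how far apart they are. Below the threshold, separate checks of the two classes cannot exclude even complete segregation. A test that uses the relative positions of the classes, such as the arc density test, is then necessary. Above the threshold, complete segregation leaves a trace in one of the two maps, even if the maps cannot be aligned.

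In the plane, with $\lambda/\mu$ large, a fixed-radius exclusion can cover a fraction of the area asymptotic to $(\mu/\lambda)\log(\lambda/\mu)$ without disturbing either marginal. By Proposition 2, the Delaunay-based exclusion can cover at most $\mu/\lambda$, and complete association cannot be hidden at all.

Every upper bound in this article compares the probability that $\mathcal X$ covers a region with the probability that $\mathcal Y$ misses it, or makes a similar comparison of void probabilities. Liggett and Steif (2006) showed that void probabilities decide the domination of product measures under a conditional positive association property. That property fails here: conditioning on coverage makes the points of $\mathcal X$ negatively correlated. The comparison is nevertheless exact on the line, and asymptotically exact in every dimension.

Two questions are not settled. We do not determine $q_d(t)$ at a fixed $t$ when $d\ge2$, and in particular we do not find $t_2$. We also do not find the exponent of growth of $t_d$, which Theorem 2 places between $1/8$ and $1$.

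## Appendix 1: Proof of Lemma 1

Let $u^F$ denote the projection of $u$ on a $k$-dimensional subspace $F$. The zonoid $\int[0,u^F]\,\sigma(du)$ is a ball of radius $\int\langle u,e\rangle_+\,\sigma(du)=\kappa_{d-1}$, where $e$ is any unit vector. The volume formula for zonoids (Schneider and Weil 2008) gives
$$\frac1{k!}\int|\det(u_1^F,\dots,u_k^F)|\,d\sigma^k=\kappa_k\kappa_{d-1}^k. \tag{4}$$

Suppose that $V\cap Q\ne\emptyset$, and let $y$ minimize the sum of the coordinates on this compact set. Then $y$ lies in the relative interior of a face of some dimension $k$. The vertices contribute the term $k=0$ of (1).

Let $k\ge1$. At least $k$ of the spheres $\partial B(x,1)$, $x\in\mathcal X$, pass through $y$. Otherwise some line in the face is tangent at $y$ to all the spheres through $y$. Nearby points of this line lie in the interior of $V$, which contradicts minimality. By a dimension count and Sard's theorem, almost surely exactly $k$ spheres pass through $y$, and their normals have independent projections on the face.

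Write the centers as $y+u_i$. The change of variables from the centers to $(y,u_1,\dots,u_k)$ has Jacobian $|\det(u_i^F)|$. Among the $2^k$ choices of signs $\pm u_i$, almost everywhere exactly one makes $y$ a local minimum. By the Mecke formula and (4), the expected number of such minima in the face is
$$e^{-\lambda\kappa_d}\lambda^kR^k2^{-k}\kappa_k\kappa_{d-1}^k.$$
There are $\binom dk2^{d-k}$ faces of dimension $k$, which proves (1).

The polytope $Z$ is the cell containing the origin in a stationary Poisson hyperplane tessellation. It is the volume-biased typical cell, so $E[1/|Z|]$ is the number of cells per unit volume. Each cell has one lowest vertex, and each vertex is lowest for exactly one cell. By (4) with $k=d$, the intensity of vertices is $2^{-d}\kappa_d\kappa_{d-1}^d=c_d$. $\blacksquare$

## Appendix 2: Proof of Theorem 1

Let $d\ge2$, take $\epsilon=1$, and put $p=e^{-\lambda\kappa_d}$. The claim is that the supremum of the feasible $\mu$ is asymptotic to $c_d\lambda^dp$. The upper bound follows from (1) and (3) applied to the unit cube.

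For the lower bound we work on a torus $\mathbb T$ of side at least $20$. All estimates are uniform in the side. Call a set *$r$-sparse* if its distinct points are at distance at least $r$. For $r\ge1$, such a set has at most $n_d$ points in any ball of radius $4$, where $n_d$ depends only on $d$.

### A Geometric Estimate

**Lemma 3:** There are $r_0\in(1,2)$ and $c>0$, depending only on $d$, such that for every $y$ and every $r_0$-sparse $S$,
$$|B(y,1)\setminus N(S)|\ge c\min\{1,\operatorname{dist}(y,S)\}.$$

**Proof:** Take $y=0$, and let $s=\operatorname{dist}(0,S)>0$ be attained at $z$. First suppose that $s$ is small. The points $(1-w)u$, with $|u|=1$, $\langle u,z\rangle\le-s/2$ and $0<w<s/4$, lie in $B(0,1)\setminus B(z,1)$.

Every other point $z'$ of $S$ has $|z'|\ge r_0-s$. If $r_0-s$ is close to $2$, then $B(z',1)$ meets $B(0,1)$ only inside a narrow cone, and at most $n_d$ such cones occur. Choose $s_0$ small and $r_0$ close to $2$, so that for $s\le s_0$ the cones contain at most half of the directions $u$ above. The remaining directions give volume at least $cs$.

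For $s\ge s_0$ we use compactness. Suppose that no positive lower bound holds as $r_0\to2$. In the limit, finitely many disjoint open unit balls, none centered at $0$, cover $B(0,1)$ up to a null set. Then $B(0,1)$ contains an open piece of one of their boundaries. Since $d\ge2$, this piece has a point that is not a point of tangency. Uncovered volume lies next to that point, which is a contradiction. $\blacksquare$

### The Conditional Probability of Vacancy

Let $\beta\ge0$ be a bounded measurable function on $\mathbb T$, and write $\beta(A)=\int_A\beta$. For a finite set $\zeta$, let $\pi_{\beta,\zeta}$ be the probability law whose density with respect to the Poisson law of intensity $\lambda$ is proportional to
$$\mathbf 1\{\zeta\subseteq V\}\,e^{-\beta(V)}.$$
Put $\psi(b)=Ee^{-b|Z|}$. By Lemma 1, $\int_0^\infty\psi(b)\,db=c_d$.

**Lemma 4:** Given $M<\infty$ and $\delta>0$, there are $r\in(1,2)$ and $\lambda_0$ with the following property. If $\lambda\ge\lambda_0$, $0\le\beta\le b\lambda^d$ with $b\le M$, $y\notin\zeta$, and $\zeta\cup\{y\}$ is $r$-sparse, then
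$$\pi_{\beta,\zeta}(y\in V)\ge p\,(\psi(b)-\delta).$$

**Proof:** Let $E_\zeta$ refer to the Poisson process restricted to the complement of $N(\zeta)$, and let $E_\pi$ refer to $\pi_{\beta,\zeta}$. Put $w(\mathcal X)=e^{-\beta(V(\mathcal X))}$, an increasing function of $\mathcal X$. Let
$$\mathcal X_0=\mathcal X\setminus B(y,1),\qquad \Delta=V(\mathcal X_0)\setminus V(\mathcal X)\subseteq B(y,2).$$
Under $E_\zeta$, the ball $B(y,1)$ is empty with probability at least $p$, independently of $\mathcal X_0$. Hence
$$\pi_{\beta,\zeta}(y\in V)\ge p\,\frac{E_\zeta w(\mathcal X_0)}{E_\zeta w(\mathcal X)}=p\,E_\pi e^{-\beta(\Delta)}. \tag{5}$$

Let $\rho=R/\lambda$, with $R$ to be chosen. Let $U$ consist of the points of $B(y,2)$ at distance at least $\rho$ from $\zeta\cup\{y\}$. Put
$$A_1=b\lambda^d|V(\mathcal X_0)\cap B(y,\rho)|,\qquad A_2=M\lambda^d|V(\mathcal X_0)\cap U|,\qquad f=e^{-A_1-A_2}.$$
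The part of $\Delta$ within distance $\rho$ of $\zeta$ has $\beta$-mass at most $A_3=Mn_d\kappa_dR^d$. That part is empty unless $\mathcal X$ meets
$$J=B(y,1)\cap\bigcup_{z\in\zeta}\bigl(B(z,1+\rho)\setminus B(z,1)\bigr).$$
Thus $e^{-\beta(\Delta)}\ge f\,\mathbf 1\{\mathcal X\cap J=\emptyset\}$.

We also have $fw(\mathcal X)\le e^{A_3}w(\mathcal X_0)$ and $w(\mathcal X_0)\le w(\mathcal X)$. Since $\mathcal X_0$ and $\mathcal X\cap J$ are independent under $E_\zeta$, it follows that
$$E_\pi\bigl[f\,\mathbf 1\{\mathcal X\cap J\ne\emptyset\}\bigr]\le e^{A_3}\lambda|J|.$$
Both $f$ and $w$ are increasing, so the Harris inequality (Last and Penrose 2017, Chapter 20) gives $E_\pi f\ge E_\zeta f$. Therefore
$$E_\pi e^{-\beta(\Delta)}\ge E_\zeta e^{-A_1}-E_\zeta A_2-e^{A_3}\lambda|J|. \tag{6}$$

We choose $R$, then $r$, then $\lambda_0$. For $r\ge r_0$, Lemma 3 gives
$$E_\zeta A_2\le Mn_d\int_{|z|\ge R}e^{-c|z|}\,dz+2^d\kappa_dM\lambda^de^{-c\lambda}.$$
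Fix $R$ so that this is below $\delta/4$ for large $\lambda$.

If two points are at distance at least $r$, the unit ball around one meets the shell of radii $1$ and $1+\rho$ around the other only in a cone. The solid angle of this cone tends to $0$ as $r\to2$ and $\rho\to0$. The whole shell has volume $O(R/\lambda)$. Hence, for $r$ close to $2$ and large $\lambda$, we have $e^{A_3}\lambda|J|<\delta/4$. For the same reason, a Poisson process on the shell $B(y,1+\rho)\setminus B(y,1)$ meets $N(\zeta)$ with probability less than $\delta/4$.

The variable $A_1$ depends only on the points in this shell. At a cost of $\delta/4$ we may therefore compute $E_\zeta e^{-A_1}$ with $\zeta=\emptyset$. Write the points of the shell as $y+(1+s/\lambda)u$. The pairs $(s,u)$ are Poisson with intensity $(1+s/\lambda)^{d-1}ds\,\sigma(du)$ on $(0,R)\times S^{d-1}$. As $\lambda\to\infty$, the condition that such a point leaves $y+z/\lambda$ uncovered becomes $\langle u,z\rangle\le s$.

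The bounded variable $\lambda^d|V(\mathcal X_0)\cap B(y,\rho)|$ thus converges in law to $|Z\cap B(0,R)|$. So $E_\emptyset e^{-A_1}\ge\psi(b)-\delta/4$ for large $\lambda$, uniformly in $b\le M$. Substituting in (6) and (5) completes the proof. $\blacksquare$

### Placing a Sparse Process in the Holes

Fix $\eta\in(0,1)$. Choose $M$ and $\delta<\psi(M)$ so that $\int_0^M(\psi(b)-\delta)\,db>(1-\eta)c_d$. Take $r$ and $\lambda\ge\lambda_0$ as in Lemma 4, and put
$$\mu=(1-\eta)\,c_d\lambda^dp.$$

Consider a point process $S$ on $\mathbb T$ whose points arrive during $[0,1]$ with conditional intensity $\gamma_s(y)=m(s)\mathbf 1\{y\in F_s\}$. Here $m\le\mu$ is continuous. The set $F_s$ is determined by the past, changes only at arrivals and at finitely many fixed times, and is at distance at least $r$ from all earlier points.

**Lemma 5:** Such a process $S$ can be coupled with a Poisson process $\mathcal X$ of intensity $\lambda$ so that $S\subseteq V(\mathcal X)$.

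**Proof:** The argument is an instance of filtering for point processes (Brémaud 1981). For a given history, let $\zeta_s$ be the set of points that arrived before time $s$. Define $\beta_s$ by
$$\beta_0=0,\qquad\partial_s\beta_s(y)=\frac{\gamma_s(y)}{\pi_{\beta_s,\zeta_s}(y\in V)}. \tag{7}$$
In the supremum norm, the denominator is locally Lipschitz in $\beta$ and is bounded below on bounded sets. So (7) has a unique solution for as long as it stays bounded.

Let $b_s=\lambda^{-d}\sup\beta_s$. While $b_s\le M$, Lemma 4 gives
$$b_s\le\int_0^s\frac{(1-\eta)c_d}{\psi(b_u)-\delta}\,du.$$
The integrand is increasing in $b_u$. By the choice of $M$, the solution of the corresponding differential equation is still below $M$ at time $1$. By comparison, $b_s<M$ on $[0,1]$, and (7) is solvable on the whole interval.

Given $\mathcal X$, let points arrive with conditional intensity $\mathbf 1\{y\in V(\mathcal X)\}\,\partial_s\beta_s(y)$. They all lie in $V(\mathcal X)$. Averaged over $\mathcal X$, the likelihood of a history $(s_i,y_i)$ up to time $s$ is
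$$L_s=\prod_{s_i<s}\partial_s\beta_{s_i}(y_i)\cdot E\bigl[\mathbf 1\{\zeta_s\subseteq V\}\,e^{-\beta_s(V)}\bigr].$$
By (7), $\partial_s\log L_s=-\int\gamma_s(y)\,dy$ between arrivals, and an arrival at $y$ multiplies $L_s$ by $\gamma_s(y)$. This is the likelihood of $S$. $\blacksquare$

### Adding the Close Groups

Let $\Pi$ be a Poisson process of intensity $\mu$ on $\mathbb T\times[0,1]$. Mark each point $(z,s)$ with an independent Poisson set $W_z$ of intensity $\mu(1-s)$ in $B(z,r)$. Go through the points in time order, and *accept* $z$ if it lies in none of the balls $B(z',r)$ around earlier accepted points. Let $\mathcal Y$ consist of each accepted $z$, together with the points of its $W_z$ that lie outside those earlier balls.

The set $\mathcal Y$ is a Poisson process of intensity $\mu$. To see this, give the points of such a process independent uniform times and examine them in order. Whenever a new point $z$ is met, reveal all later points in $B(z,r)$. Outside the balls revealed so far, the later points still form a Poisson process. The exploration therefore has the same law as the construction above.

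Split $\Pi$ into the independent processes $\Pi_0$, where $W_z=\emptyset$, and $\Pi_1$, where $W_z\ne\emptyset$. Let $S$ be the set of accepted points of $\Pi_0$. Let $\Gamma$ be the union of all the groups $\{z\}\cup W_z$ from $\Pi_1$. Then $\mathcal Y\subseteq S\cup\Gamma$, and $\mathcal Y$ is determined by $\Pi_1$ and the history of $S$.

Given $\Pi_1$, the process $S$ is of the kind in Lemma 5, with $m(s)=\mu e^{-\mu(1-s)\kappa_dr^d}$. Applying the lemma conditionally, we obtain a Poisson process $\mathcal X$ of intensity $\lambda$ that is *independent of $\Pi_1$* and satisfies $S\subseteq V(\mathcal X)$. Consequently $\mathcal X'=\mathcal X\setminus N(\Gamma)$ and $\mathcal Y$ are $1$-segregated.

It remains to show that $\mathcal X'$ dominates a Poisson process of intensity almost $\lambda$. Let $\omega>0$ be the overlap volume of two unit balls whose centers are at distance $r$. A group $G$ with $k+1$ points satisfies
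$$|N(G)|\le\kappa_d+k(\kappa_d-\omega),$$
and $N(G)$ lies within distance $3$ of its center. Let $\nu_s$ be the intensity of the groups. For all $x$ and $s$,
$$\int e^{\lambda|N(G)|}\mathbf 1\{x\in N(G)\}\,\nu_s(dG)\le K,\qquad K=3^d\kappa_d\,\frac\mu p\sum_{k\ge1}\frac1{k!}\Bigl(2^d\kappa_d\,\frac\mu p\,e^{-\lambda\omega}\Bigr)^k.$$
Since $\mu/p=O(\lambda^d)$, we have $K=O(\lambda^{2d}e^{-\lambda\omega})$.

Let $\Gamma_s$ be the union of the groups that have arrived by time $s$. Apply Lemma 2 with Lebesgue measure, $\Delta_2=0$ and
$$a_s(x)=\lambda e^{-K(1-s)}\mathbf 1\{x\notin N(\Gamma_s)\}.$$
It shows that $\mathcal X'$ dominates a Poisson process of intensity $\lambda e^{-K}$. Hence $(\lambda e^{-K},\mu,1)$ is feasible.

For a large target intensity $\lambda'$, take $\lambda=\lambda'+1/\lambda'$. Then $\lambda e^{-K}\ge\lambda'$ and $\mu\sim(1-\eta)c_d\lambda'^de^{-\lambda'\kappa_d}$. Since $\eta$ is arbitrary, the theorem follows. $\blacksquare$

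## Appendix 3: Proof of Theorem 2

Throughout, $C$ and $c$ denote positive absolute constants.

### The Upper Bound

Take $\epsilon=1$ and $\lambda=\mu=t/\kappa_d$, and assume $t\ge d$. Apply (1) and (3) to a cube of side $R=\kappa_d^{1/d}$. Stirling's formula gives $\lambda\kappa_{d-1}R\le Ct$ and $\kappa_k\le(C/\sqrt k)^k$. Hence
$$1-e^{-t}\le e^{-t}\bigl(Ct/\sqrt d\bigr)^d.$$
This implies $t/d\le\frac12\log d+O(\log\log d)$.

### The Construction

Fix $\theta\in(0,1/4)$, let $d$ be large, and put
$$H=(1-\theta)\log d,\quad \ell=\frac{H}{8(1+\theta)^3},\quad B=\sqrt{3\log d},\quad D_0=e^H,\quad D=\lceil16D_0\rceil.$$
Let $\mathcal M$ and $\mathcal M'$ be independent Poisson processes of intensity $1/\kappa_d$ in a large cube. Give all their points independent uniform arrival times in $[0,1]$. We measure volume in units of $\kappa_d$.

The *depth* of a vector $w$ is $h(w)=d(|w|^2-1)/2$. The set $\{h<0\}$ has volume $1$, and the density of volume at depth $h\ge0$ is $(1+2h/d)^{d/2-1}\le e^h$. Call $x\in\mathcal M$ and $y\in\mathcal M'$ *contacts* if $0\le h(y-x)\le H$. The contact region of a point has volume at most $D_0$.

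**Displacements.** Let $E_1$ and $E_2$ be orthogonal subspaces of dimension $\lfloor d/2\rfloor$. Each $x\in\mathcal M$ will carry a standard Gaussian vector $G_x$ in $E_1$, and each $y\in\mathcal M'$ one, $G_y$, in $E_2$. Every point moves by $\sqrt{2\ell}/d$ times its vector. A pair of depth $h$ then has new depth
$$h'=h-\sqrt{2\ell}\,\bigl(\langle y-x,G_x\rangle+\langle x-y,G_y\rangle\bigr)+\frac\ell d\bigl(|G_x|^2+|G_y|^2\bigr). \tag{8}$$

For each $x$, take its first $D$ contacts $y$ in order of arrival, or all of them if there are fewer. Apply the Gram–Schmidt procedure to the $E_1$-components of the vectors $y-x$. This gives orthonormal vectors $e_{xy}\in E_1$. Define $e_{yx}\in E_2$ symmetrically.

For each pair for which both vectors are defined, draw an independent standard normal $\xi_{xy}$ and set
$$\langle e_{xy},G_x\rangle=\xi_{xy},\qquad\langle e_{yx},G_y\rangle=-\xi_{xy}. \tag{9}$$
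Let all remaining orthonormal coordinates be independent standard normals.

Given both patterns and their arrival times, the $G_x$ are independent standard Gaussian vectors. Hence $\{(x,G_x)\}$ is a marked Poisson process that is *independent of $\mathcal M'$ and its arrival times*. The symmetric statement holds for $\{(y,G_y)\}$.

**Deletions.** Discard $x$ at the start unless
$$(1-\theta)d/2\le|G_x|^2\le(1+\theta)d/2. \tag{10}$$
Now let the points $y\in\mathcal M'$ arrive. Suppose that $x$ has not been deleted and has fewer than $D$ contacts so far. Put $w=y-x$ and $h=h(w)$. Let $P$ be the projection on the span of the earlier vectors $e_{xy'}$, and let $P'$ be the projection on the orthogonal complement of this span in $E_1$. For a contact, $e_{xy}=P'w/|P'w|$. Delete $x$ in each of the following cases.

- **(a)** $h<0$.
- **(b)** $h>H$ and $\sqrt{2\ell}\,\langle w,G_x\rangle>h/2$.
- **(c)** $y$ is a contact, and $|Pw|>1/B$ or $\bigl||P'w|-2^{-1/2}\bigr|>1/B$.
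- **(d)** $y$ is a contact, (c) does not apply, and $|\langle e_{xy},G_x\rangle|>B$ or $|\langle Pw,G_x\rangle|>1$.

At the end, a remaining point with $n$ contacts is kept independently with probability $(1-n/D)_+$. The points of $\mathcal M'$ are treated symmetrically. The rules refer to all original points of the other class, deleted or not, and never to their Gaussian vectors.

### The Survivors Are Segregated

Let $x$ and $y$ both survive. By (a), $h\ge0$. If $h>H$, then (8), (10) and (b) give $h'\ge(1-\theta)\ell$.

Otherwise $x$ and $y$ are contacts. Each has fewer than $D$ contacts, so (9) applies. By (c) and (d),
$$\bigl|\langle y-x,G_x\rangle-2^{-1/2}\xi_{xy}\bigr|\le2,\qquad\bigl|\langle x-y,G_y\rangle+2^{-1/2}\xi_{xy}\bigr|\le2.$$
In both cases, therefore,
$$h'\ge\ell':=(1-\theta)\ell-4\sqrt{2\ell}.$$
The displaced survivors are $\epsilon$-segregated with $\epsilon^2=1+2\ell'/d$.

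### The Survivors Dominate Poisson Processes

By symmetry it suffices to consider $\mathcal M$. Let $\alpha$ be the intensity measure of the pairs $(x,G_x)$ that satisfy (10). For each rule we need two bounds, valid for every past:

- its *rate*, the volume of the locations $y$ that would delete a given undeleted pair $(x,G)$;
- its *mass*, the $\alpha$-measure of the pairs deleted by a given $y$.

We use two standard facts about a uniform point $u$ on $S^{m-1}$ (Ball 1997). First, $P(\langle u,e\rangle\ge s)\le e^{-ms^2/2}$ for a unit vector $e$ and $s\ge0$. Second, a $1$-Lipschitz function of $u$ deviates from its mean by more than $s$ with probability at most $Ce^{-cms^2}$.

*Rule (a).* The rate and the mass are at most $1$.

*Rule (b).* By the Cauchy–Schwarz inequality and (10), the rule cannot apply when $h>\theta d/2$ and $d$ is large. For $H<h\le\theta d/2$ we have $|w|^2\le1+\theta$. For fixed $G$, the fraction of directions $w$ that cause a deletion is at most
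$$\exp\Bigl(-\frac{h^2}{8\ell(1+\theta)^2}\Bigr)\le e^{-(1+\theta)h}.$$
So the rate and the mass are both at most $\int_H^\infty e^{-\theta h}dh=o(1)$.

*Rule (c).* The mass is at most $D_0$. For a uniform direction $u$, the $1$-Lipschitz functions $|Pu|$ and $|P'u|$ have mean squares $O(D/d)$ and $1/2-O(D/d)$. Also $D/d=o(B^{-2})$, and a contact has $|w|=1+O(H/d)$. The rate is therefore at most $CD_0e^{-cd/B^2}$.

*Rule (d).* The vectors $e_{xy}$ and $Pw$ do not depend on $G$, and $|Pw|\le1/B$. Gaussian tails bound the mass by $4D_0e^{-B^2/2}=o(1)$. For the rate, fix $G$. As the direction of $w$ varies, $e_{xy}$ is uniform on the unit sphere of a space of dimension at least $\lfloor d/2\rfloor-D$. An undeleted point also has $|PG|\le B\sqrt D$. The rate is therefore at most
$$2D_0\bigl(e^{-B^2/3}+e^{-d/(3B^2D)}\bigr)=o(1).$$

Let $N_s$ be a Poisson variable with mean $8D_0(1-s)$, and put $g_s(n)=E\bigl(1-(n+N_s)/D\bigr)_+$. Then
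$$\partial_sg_s(n)=8D_0\bigl(g_s(n)-g_s(n+1)\bigr),\qquad0\le g_s(n)-g_s(n+1)\le\frac1D,\qquad g_0(0)\ge\frac12.$$
Let $n_s$ be the number of contacts of $x$ by time $s$, and let $I_s$ indicate that $(x,G)$ has not been deleted. Define
$$a_s(x,G)=e^{-8(1-s)}I_s\,g_s(n_s).$$
By the independence noted after (9), the survivors form the Cox process directed by $a_1\alpha$.

When a point $y$ arrives, let $\Delta_2$ be the loss in $a_s$ due to rule (c), and let $\Delta_1$ be the rest of the loss. The mass bounds give
$$\alpha(\Delta_1)\le1+o(1)+D_0/D\le2,\qquad\alpha(\Delta_2)\le D_0.$$
By the rate bounds, the right side of (2) is at most
$$\Bigl(e^2(1+o(1))+CD_0e^{2+D_0-cd/B^2}\Bigr)a_s+e^2D_0\,e^{-8(1-s)}I_s\bigl(g_s(n_s)-g_s(n_s+1)\bigr).$$
Since $e^2<8$ and $D_0=d^{1-\theta}=o(d/B^2)$, this is at most $\partial_sa_s$ for large $d$. By Lemma 2, the survivors dominate the Poisson process with intensity measure $\frac12e^{-8}\alpha$.

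Condition (10) has probability tending to one, and under it the displacements are shorter than $1$. At distance more than $1$ from the boundary of the cube, each displaced class thus dominates a homogeneous Poisson process of intensity $e^{-9}/\kappa_d$. The cube is arbitrary, so
$$t_d\ge e^{-9}(1+2\ell'/d)^{d/2}=d^{\,(1-\theta)^2/(8(1+\theta)^3)-o(1)}.$$
Letting $\theta\to0$ completes the proof. $\blacksquare$
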